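\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\newtheorem{prop}[thm]{\bf Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\inte}{\operatorname{Int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qed}{\hfill$\diamond$}
\newcommand{\pfbox}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}

\title{Online Tracking of Every Feasible Path of an Unknown Lipschitz Control-Affine System with Error Linear in the Sampling Period}
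\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a sampled-data controller that makes an unknown Lipschitz control-affine system follow any of its feasible paths during a single run. The path is given in advance and the state samples are exact. No rank condition is imposed, and the path may saturate the input constraint at all times. For inputs in the unit ball of $\R^m$, known bounds $M$ on the speed and $L$ on the Lipschitz constant, and sampling period $h$, the error at time $t$ is at most an absolute constant times $Mmh\,e^{Lt}$. For horizons $T\ge 1/L$, small $h$, and at least two states, no sampled-data controller, even a randomized one, improves this worst case by more than an absolute factor. The order $h$ persists for every convex body of inputs and, for small $h$, when $L$ and $M$ are unknown. In the setting of Meng, Shafa, Wei, and Ornik, every point of the guaranteed reachable set generated by the proxy system is thereby reached within $O(h)$ at its nominal time, whatever the size of the drift.
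\end{abstract}

\section{Introduction}\label{sec:intro}
A system that has been damaged may have to complete a maneuver before there is time to build a new model of it.

This paper concerns control-affine systems with bounded inputs, observed only along the trajectory being controlled. Shafa and Ornik \cite{SO} showed that the dynamics at one point, together with Lipschitz bounds, yield a \emph{proxy system} whose paths are feasible for the unknown system. Their endpoints form a Guaranteed Reachable Set (GRS). Feasibility does not reveal which input produces a given path. Meng, Shafa, Wei, and Ornik \cite{MSWO} addressed this by learning the input online. They prove that the state eventually enters a small ball around the target, under three restrictions. All velocities lie in the image of the initial input matrix, so the system is fully actuated on a fixed subspace near its initial state. The target is the endpoint of a constant proxy input of unit length. Finally, the guaranteed control authority strictly dominates the drift. Their variant for larger drift retains its precision only over short horizons. They name underactuated systems and targets beyond the GRS as future work.

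Later work relaxes some of these restrictions. Reachable predictive control \cite{RPC} covers cascades in which the actuated block does not depend on the other states, and leaves general control-affine systems open. Related approaches use piecewise-affine abstractions \cite{ZO} or a controllable driftless approximation \cite{PO}. Myopic and on-the-fly control \cite{OCIT,DVGPT,VIT} apply to general dynamics, but measure performance against an instantaneous or one-step optimum. Funnel control \cite{BIR,DLW} and dither-based tracking \cite{SK,WTP} do bound the tracking error. They rely on relative-degree or gain conditions and on sufficiently large inputs. When the model is known, no such structure is needed: Filippov's theorem \cite{Fil} provides a trajectory near every nearly feasible path, and Euler discretization approximates trajectories to first order in the step size \cite{DF}.

We show that this first-order accuracy can be attained without the model. Theorem~\ref{thm:main} realizes Filippov's estimate by a causal controller, up to an additive term linear in the sampling period. The controller needs the path, exact state samples, and bounds on the speed, the Lipschitz constant, and the infeasibility of the path. All three restrictions of \cite{MSWO} disappear, and eventual arrival is replaced by an error bound at every time. Theorem~\ref{thm:lower} shows, for ball-constrained inputs and small sampling periods, that the additive term has the best possible worst-case order.

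The difficulty is that a path using the full control authority leaves no room for experiments. Probes of fixed amplitude $\epsilon$, as in \cite{OCIT,MSWO}, lead to error terms of orders $\epsilon$ and $h/\epsilon$ for sampling period $h$. With no margin to absorb them, these terms balance at $\sqrt h$. We instead probe on the Dikin ellipsoid of a barrier for the input set, a device introduced in bandit optimization by Abernethy, Hazan, and Rakhlin \cite{AHR}. The nominal input follows a moving barrier minimizer, as in interior-point methods \cite{NN,FPPR}. Near saturation the ellipsoid is very thin, whereas the input behind the path is unknown and may jump. Our main observation is that averaging the \emph{path} with a two-sided geometric kernel keeps each new minimizer inside the previous ellipsoid, at a cost of only $O(h)$ in position.

Section~\ref{sec:pre} states the hypotheses, and Section~\ref{sec:path} treats reference paths. Section~\ref{sec:control} develops the controller, its accuracy, and the lower bound. Section~\ref{sec:case} gives an underactuated example. Proofs are collected in the appendices.

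\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\ball^d(x;r)$ for the closed ball in $\R^d$ with center $x$ and radius $r$. The symbols $\inte$, $\im$, and $\dagger$ stand for interior, image, and pseudoinverse. The standard basis of $\R^m$ is $\eb_1,\dots,\eb_m$, and $s_+:=\max\{s,0\}$.

\section{Preliminaries}\label{sec:pre}
Let $\uu\subset\R^m$ be a known convex body, that is, a compact convex set with nonempty interior. The unknown system is
\begin{equation}\label{E:sys}
\dot\xb(t)=f(\xb(t))+G(\xb(t))\ub(t),\quad \xb(0)=x_0,
\end{equation}
where $\ub(t)\in\uu$, and $f:\R^d\to\R^d$ and $G:\R^d\to\R^{d\times m}$ are locally Lipschitz. Put $v_x(u):=f(x)+G(x)u$.

A \emph{sampled-data controller} with period $h>0$ applies on each interval $[kh,(k+1)h)$ a constant input in $\uu$ that is a Borel function of $\xb(0),\xb(h),\dots,\xb(kh)$. A randomized controller may also use an independent random seed.

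The task is to follow a given path $\gamma:[0,T]\to\xx$, where $\xx\subseteq\R^d$ is closed and convex. Our hypotheses involve constants $L,M>0$ and $\delta\ge0$.
\begin{itemize}
\item[(A1)] For all $x,x'\in\xx$ and $u\in\uu$,
\[
|v_x(u)|\le M,\quad |v_x(u)-v_{x'}(u)|\le L|x-x'|.
\]
\item[(A2)] The path $\gamma$ is $M$-Lipschitz and, for almost every $t$,
\[
\dist\big(\dot\gamma(t),v_{\gamma(t)}(\uu)\big)\le\delta.
\]
\end{itemize}
We call $\gamma$ \emph{feasible} if it solves \eqref{E:sys} for some measurable input with values in $\uu$. Under (A1), a feasible path in $\xx$ satisfies (A2) with $\delta=0$.

\begin{rem}
The controller is told neither $f(x_0)$, nor $G(x_0)$, nor an input that generates $\gamma$. The rank of $G$ may vary along the path, and $G$ may vanish. \Qed
\end{rem}

\section{Reference Paths and Their Smoothing}\label{sec:path}
We first recall how the problem of \cite{MSWO} fits these hypotheses, and then prepare an arbitrary reference path for tracking. The proofs are in Appendix~\ref{app:path}.

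\subsection{Paths of the Proxy System}
By the \emph{proxy setting} we mean the following assumptions of \cite{SO,MSWO}. The input set is $\ball^m(0;1)$, and $x_0=0$. The maps $f$ and $G$ have known global Lipschitz constants $L_f$ and $L_G$, with $c:=L_f+L_G>0$. The values $a:=f(0)$ and $G(0)\ne0$ are known. Moreover, $f=Bf_1$ and $G=BH$ for a constant $B\in\R^{d\times m}$ and maps $f_1$ and $H$, with $H(0)\in\R^{m\times m}$ invertible.

With $b:=\|G(0)^\dagger\|^{-1}$ and $\hat\uu:=\ball^d(0;1)\cap\im G(0)$, the proxy system is
\begin{equation}\label{E:proxy}
\dot\gamma(t)\in a+(b-c|\gamma(t)|)\,\hat\uu,\quad\gamma(0)=0,
\end{equation}
on the domain $\ball^d(0;b/c)$. The GRS consists of the points visited by its solutions in this domain.

\begin{prop}[Shafa and Ornik \cite{SO}]\label{prop:proxy}
In the proxy setting, $a+(b-c|x|)\hat\uu\subseteq v_x(\uu)$ whenever $|x|\le b/c$. \Qed
\end{prop}

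This is the only property of \eqref{E:proxy} that we use.

\subsection{The Smoothed Path}\label{sec:smooth}
Time is divided into cycles of $2m$ sampling periods. Set
\[
\tau:=2mh,\quad t_n:=n\tau,\quad N:=\lfloor T/\tau\rfloor,\quad \eta:=LM\tau,
\]
and suppose for now that $N\ge1$. For $j\in\Z$, let $[j]$ be the element of $\{0,\dots,N-1\}$ nearest to $j$. Define
\begin{align*}
y_j&:=\gamma(t_{[j]}),\qquad \xi_j:=\big(\gamma(t_{[j]+1})-\gamma(t_{[j]})\big)/\tau,\\
\sigma_j(x)&:=L|x-y_j|+\eta/2+\delta .
\end{align*}
Thus $\xi_j$ is a reference velocity. We will see that it can be produced at state $x$ up to the tolerance $\sigma_j(x)$.

For $0<\theta\le1/100$, the weights
\[
p_i:=\frac{\theta}{2-\theta}(1-\theta)^{|i|},\quad i\in\Z,
\]
sum to one. A unit shift changes each weight by a factor between $1-\theta$ and $(1-\theta)^{-1}$. The same property underlies the use of this kernel in differential privacy \cite{GRS}. The smoothed velocity and tolerance are
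\begin{equation}\label{E:w}
w_n:=\sum_{j\in\Z}p_{j-n}\xi_j,\quad \rho_n(x):=\sum_{j\in\Z}p_{j-n}\sigma_j(x).
\end{equation}
Both are available to the controller. The excess velocity error of an input $u$ is
\[
D_n(x,u):=\big(|v_x(u)-w_n|-\rho_n(x)\big)_+ .
\]

\begin{lem}\label{lem:smooth}
Assume (A1) and (A2) with $\xx=\R^d$, and let $N\ge1$. There are inputs $u_j^*\in\uu$, $j\in\Z$, and points $\bar y_0,\dots,\bar y_N$ with the following properties.

(i) For all $n$ and $x$, $D_n\big(x,\sum_jp_{j-n}u_j^*\big)=0$.

(ii) For each $n$ there are probability vectors $\pi^+$ and $\pi^-$, with $\pi_j^\pm\le2.02\,p_{j-n}$, such that $u^\pm:=\sum_j\pi_j^\pm u_j^*$ satisfy
\begin{align*}
D_{n+1}\big(x,(1-\theta)u+\theta u^+\big)&\le(1-\theta)D_n(x,u),\\
D_n\big(x,(1-\theta)u+\theta u^-\big)&\le(1-\theta)D_{n+1}(x,u)
\end{align*}
for all $x\in\R^d$ and $u\in\uu$.

(iii) For $0\le n\le N$, $|\bar y_n-\gamma(t_n)|\le M\tau/\theta$. For $0\le n<N$, we have $\bar y_{n+1}-\bar y_n=\tau w_n$ and
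$\rho_n(x)\le L|x-\bar y_n|+2\eta/\theta+\eta/2+\delta$. \Qed
\end{lem}

Part (ii) says that a good input for one cycle becomes a good input for either neighboring cycle after mixing in a small amount of another admissible input.

\section{Control Synthesis}\label{sec:control}
In each cycle the controller probes around a nominal input, fits an affine model, and solves one convex program for the next nominal input. The proofs are in Appendix~\ref{app:control}.

\subsection{Preliminaries on the Input Set}
Fix a $\nu$-self-concordant barrier $\psi$ for $\uu$. This is a convex $C^3$ function on $\inte\uu$ that tends to infinity at the boundary and whose restrictions $\varphi$ to lines satisfy $|\varphi'''|\le2(\varphi'')^{3/2}$ and $(\varphi')^2\le\nu\varphi''$. Every convex body has one \cite{NN}. For the unit ball we always take $\psi(u)=-\ln(1-|u|^2)$.

The Hessian of $\psi$ is positive definite, so $\|z\|_u:=\ip{z}{\nabla^2\psi(u)z}^{1/2}$ is a norm. We use the following facts from \cite[Sections 4.1--4.2]{Nes}, in which $u,u'\in\inte\uu$ and $r:=\|u'-u\|_u$.
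\begin{itemize}
\item[(B1)] The Dikin ellipsoid $\{u+z:\|z\|_u\le1\}$ lies in $\uu$.
\item[(B2)] If $r<1$, then $(1-r)\|z\|_u\le\|z\|_{u'}$ for all $z$.
\item[(B3)] The quantity $\psi(u')-\psi(u)-\ip{\nabla\psi(u)}{u'-u}$ is at least $r-\ln(1+r)$. It is at most $r^2$ if $r\le1/2$.
\item[(B4)] $\ip{\nabla\psi(u')-\nabla\psi(u)}{u'-u}\ge r^2/(1+r)$.
\item[(B5)] $\ip{\nabla\psi(u)}{\tilde u-u}\le\nu$ for all $\tilde u\in\uu$.
\end{itemize}
They imply the following standard type of estimate, which bounds the local norm on all of $\uu$ by an affine function.

\begin{lem}\label{lem:beta}
Let $\beta:=2$ for the unit ball and $\beta:=2\nu+2$ otherwise. For all $u\in\inte\uu$ and $\tilde u\in\uu$,
\begin{equation}\label{E:beta}
\|\tilde u-u\|_u+\ip{\nabla\psi(u)}{\tilde u-u}\le\beta .
\end{equation}
\Qed
\end{lem}

\subsection{Learning the Local Dynamics}\label{sec:learn}
Let $u_n\in\inte\uu$ be the nominal input of cycle $n$, and put $S_n:=\nabla^2\psi(u_n)^{-1/2}$. Starting at $t_n$, we apply
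\begin{equation}\label{E:probe}
u_n+S_n\eb_1,\ u_n-S_n\eb_1,\ \dots,\ u_n+S_n\eb_m,\ u_n-S_n\eb_m
\end{equation}
for one sampling period each. These inputs are admissible by (B1), and their mean is $u_n$.

Write $x_n:=\xb(t_n)$ and $x_{n,k}:=\xb(t_n+kh)$. Define $Q_n\in\R^{d\times m}$ and the learned model $\hat v_n$ by
\begin{equation}\label{E:model}
\begin{split}
Q_n\eb_i&:=(2x_{n,2i-1}-x_{n,2i-2}-x_{n,2i})/(2h),\\
\hat v_n(u)&:=(x_{n+1}-x_n)/\tau+Q_nS_n^{-1}(u-u_n).
\end{split}
\end{equation}

\begin{lem}\label{lem:learn}
Assume (A1) with $\xx=\R^d$. Then
\begin{equation}\label{E:mean}
|(x_{n+1}-x_n)/\tau-v_x(u_n)|\le\eta/2
\end{equation}
for $x\in\{x_n,x_{n+1}\}$, and for all $u\in\uu$,
\begin{equation}\label{E:modelerr}
|\hat v_n(u)-v_{x_{n+1}}(u)|\le\eta\big(\tfrac12+\tfrac54\|u-u_n\|_{u_n}\big).
\end{equation}
\Qed
\end{lem}

The model is therefore accurate to $O(\eta)$ on the Dikin ellipsoid, however thin that ellipsoid is.

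\subsection{Control Design at $t_n$}
We fix the parameters
\begin{equation}\label{E:param}
\theta:=\frac1{50\beta},\quad \mu_n:=250\,\eta+100M(1-\theta)^n .
\end{equation}
The first nominal input $u_0$ is the minimizer of $\psi$. At the end of cycle $n$, we set
\begin{equation}\label{E:update}
\begin{split}
\hat\ell_{n+1}(u)&:=\frac{\big(|\hat v_n(u)-w_{n+1}|-\rho_{n+1}(x_{n+1})\big)_+}{\mu_{n+1}},\\
u_{n+1}&:=\operatorname*{argmin}_{u\in\inte\uu}\ \big\{\hat\ell_{n+1}(u)+\psi(u)\big\}.
\end{split}
\end{equation}
The objective is strictly convex and tends to infinity at the boundary, so $u_{n+1}$ exists and is unique.

The next statement shows that the nominal input never leaves the region where the model is reliable, and that it produces nearly the desired velocity.

\begin{prop}\label{prop:velocity}
Assume (A1) and (A2) with $\xx=\R^d$. For $0\le n<N$, we have $\|u_{n+1}-u_n\|_{u_n}<1/2$ and
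\begin{equation}\label{E:velocity}
|v_{x_n}(u_n)-w_n|\le\rho_n(x_n)+1.01\,\beta\mu_n .
\end{equation}
\Qed
\end{prop}

\subsection{The Algorithm and Its Accuracy}

\begin{algorithm}[H]
\caption{Path tracking with barrier-shaped probes}\label{alg}
\begin{algorithmic}[1]
\Require $\gamma$, $T$, $h$, $L$, $M$, $\delta$, and the barrier $\psi$.
\State Choose $\theta$ and $\mu_n$ by \eqref{E:param}, and let $u_0=\operatorname{argmin}\psi$.
\For{$n=0,1,\dots$, stopping at time $T$,}
\State Apply the inputs \eqref{E:probe} and record the samples.
\State Form the model $\hat v_n$ by \eqref{E:model}.
\State Evaluate $w_{n+1}$ and $\rho_{n+1}(x_{n+1})$ by \eqref{E:w}.
\State Compute $u_{n+1}$ by \eqref{E:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $K:=11000\,\beta^2$, so that $K=44000$ for the unit ball in any dimension. Our main result is the following.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), let $h>0$, and put
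\[
R(t):=e^{Lt}|x_0-\gamma(0)|+\frac{\delta}{L}(e^{Lt}-1)+KMmh\,e^{Lt}.
\]
Suppose that $\ball^d(\gamma(t);R(t))\subseteq\xx$ for all $t\in[0,T]$, which is automatic if $\xx=\R^d$. Then Algorithm~\ref{alg} uses only inputs in $\uu$ and achieves
\[
|\xb(t)-\gamma(t)|\le R(t)\quad\text{for all }t\in[0,T].
\]
\Qed
\end{thm}

The first two terms of $R(t)$ are Filippov's estimate \cite{Fil}, which concerns a measurable input chosen with full knowledge of $f$ and $G$. The third term accounts for both sampling and ignorance of the model, and does not depend on $d$.

For the reachability problem of \cite{MSWO}, we obtain the following.

\begin{cor}\label{cor:grs}
In the proxy setting, let $\gamma:[0,T]\to\ball^d(0;b/c)$ be any solution of \eqref{E:proxy}. Run Algorithm~\ref{alg} with $L=c$, $M=|a|+\|G(0)\|+2b$, and $\delta=0$. If $KMmh\,e^{cT}\le b/c$, then
\[
|\xb(t)-\gamma(t)|\le KMmh\,e^{ct}\quad\text{for all }t\in[0,T].
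\]
In particular, every point that the proxy system reaches at time $T$ is reached within $KMmh\,e^{cT}$ at time $T$, for any size of the drift $a$. \Qed
\end{cor}

The bounds $L$ and $M$ can also be dispensed with, by the familiar device of raising a guess whenever it is refuted.

\begin{cor}\label{cor:free}
Given $\uu$, $\gamma$, and $h$, there is a sampled-data controller that uses no information about $f$ and $G$ and has the following property. For every locally Lipschitz system \eqref{E:sys} for which $\gamma$ is feasible, there are $C,h_0>0$, independent of $h$, such that $\max_{t\le T}|\xb(t)-\gamma(t)|\le Ch$ whenever $h\le h_0$. \Qed
\end{cor}

\subsection{Optimality of the Accuracy}
The third term of $R(t)$ is needed even for a straight path, and even if the dynamics at $x_0$ are known.

\begin{thm}\label{thm:lower}
Let $\uu=\ball^m(0;1)$, $d\ge2$, $x_0=0$, and $\gamma(t)=(Mt/2,0,\dots,0)$. Suppose that $mh\le T$ and $Lmh\,e^{LT}\le1$. For every possibly randomized sampled-data controller with period $h$, there is a system satisfying (A1) on $\R^d$, with $f(0)=\dot\gamma(0)$ and $G(0)=0$, for which $\gamma$ is feasible and
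\[
\E\,|\xb(T)-\gamma(T)|\ge\frac{\min\{1,LT\}}{2000}\,Mmh\,e^{LT}.
\]
\Qed
\end{thm}

Under these conditions and for $LT\ge1$, the best worst-case error over systems satisfying (A1) on $\R^d$ and their feasible paths is thus $\Theta(Mmh\,e^{LT})$, with absolute constants.

\begin{rem}
In the proof of Theorem~\ref{thm:lower}, the path is generated by an input that is constant on sampling intervals. A controller that knew the system would have zero error, so the bound measures the cost of learning. The systems used there lie outside the proxy setting, and we do not claim that Corollary~\ref{cor:grs} is optimal within that smaller class. \Qed
\end{rem}

\section{Case Study}\label{sec:case}
We illustrate the hypotheses analytically. Consider a unit-speed vehicle with state $x=(q_1,q_2,\phi)$, consisting of position and heading, whose $m$ steering actuators have been damaged:
\[
\dot q_1=\cos\phi,\quad \dot q_2=\sin\phi,\quad \dot\phi=g_0(x)+\ip{g(x)}{u},
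\]
with $|u|\le1$. The bias $g_0$ and the gain vector $g$ are unknown and may depend on position. We know only that their Lipschitz constants sum to at most $L_0$, and that
\[
|g(x)|-|g_0(x)|\ge k_0>0,\quad |g(x)|+|g_0(x)|\le k_1
\]
for all $x$. The drift is not in the image of $G$, so \cite{MSWO} does not apply. The actuated equation depends on the unactuated states, so the cascade structure of \cite{RPC} is absent too.

Here (A1) holds on $\R^3$ with $L=(1+L_0^2)^{1/2}$ and $M=(1+k_1^2)^{1/2}$. Every turning rate in $[-k_0,k_0]$ is available at every state. Hence every unit-speed curve from the initial pose with curvature at most $k_0$ gives a feasible path. This includes curves that switch between extreme left and right turns, which may saturate the actuators. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} follows each of them within $KMmh\,e^{Lt}$, without being told the direction of $g$.

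\section{Conclusion}
A prescribed feasible path of an unknown Lipschitz control-affine system can be followed over a finite horizon, from exact samples of one run, with error linear in the sampling period. Neither full actuation nor spare control authority is required. Any method that certifies a path as feasible, such as the proxy construction, therefore also yields a controller for it.

Several limitations remain. The constant $K$ has not been optimized and is too large to guide practical tuning. The controller is designed for the worst case and does not use spare authority to reduce an existing error. Noisy samples and paths revealed only online are not covered.

\appendices

\section{Proofs for Section \ref{sec:path}}\label{app:path}

\noindent\textbf{Proof of Proposition \ref{prop:proxy}:}
We include a short proof for completeness. Both sets are compact convex subsets of $W:=\im B=\im G(0)$. For a unit vector $\lambda\in W$, we have $|G(0)^\top\lambda|\ge b$, and hence
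\begin{align*}
\max_{u\in\uu}\ip{\lambda}{v_x(u)}&=\ip{\lambda}{f(x)}+|G(x)^\top\lambda|\\
&\ge\ip{\lambda}{a}+b-c|x|.
\end{align*}
The last expression is the support function of $a+(b-c|x|)\hat\uu$ at $\lambda$. The inclusion follows. \pfbox

\noindent\textbf{Proof of Lemma \ref{lem:smooth}:}
Let $0\le j<N$. For almost every $t\in[t_j,t_{j+1}]$, (A1) and (A2) give
\[
\dist(\dot\gamma(t),v_{y_j}(\uu))\le\delta+LM(t-t_j).
\]
The set $v_{y_j}(\uu)$ is compact and convex. By Jensen's inequality, there is $u_j^*\in\uu$ with $|v_{y_j}(u_j^*)-\xi_j|\le\delta+\eta/2$. Put $u_j^*:=u_{[j]}^*$ for the remaining $j$. Then
\begin{equation}\label{E:ustar}
|v_x(u_j^*)-\xi_j|\le\sigma_j(x)\quad\text{for all }j\in\Z,\ x\in\R^d.
\end{equation}

(i) Average \eqref{E:ustar} with the weights $p_{j-n}$, using that $v_x$ is affine.

(ii) Define
\begin{align*}
\theta\pi_j^+&:=p_{j-n-1}-(1-\theta)p_{j-n},\\
\theta\pi_j^-&:=p_{j-n}-(1-\theta)p_{j-n-1}.
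\end{align*}
Each vector sums to one. Since $1-\theta\le p_{i-1}/p_i\le(1-\theta)^{-1}$,
\[
0\le\pi_j^\pm\le\frac{2-\theta}{1-\theta}\,p_{j-n}\le2.02\,p_{j-n}.
\]
For $u':=(1-\theta)u+\theta u^+$, the definitions give
\begin{align*}
v_x(u')-w_{n+1}&=(1-\theta)(v_x(u)-w_n)\\
&\quad+\theta\textstyle\sum_j\pi_j^+(v_x(u_j^*)-\xi_j),\\
\rho_{n+1}(x)&=(1-\theta)\rho_n(x)+\theta\textstyle\sum_j\pi_j^+\sigma_j(x).
\end{align*}
Take norms in the first identity, subtract the second, and apply \eqref{E:ustar}. Taking positive parts yields the first inequality. The second follows by exchanging $n$ and $n+1$ and replacing $\pi^+$ by $\pi^-$.

(iii) Define $\Gamma_j$, $j\in\Z$, by $\Gamma_0=\gamma(0)$ and $\Gamma_{j+1}-\Gamma_j=\tau\xi_j$. Then $\Gamma_n=\gamma(t_n)$ for $0\le n\le N$. The points $\bar y_n:=\sum_ip_i\Gamma_{n+i}$ satisfy $\bar y_{n+1}-\bar y_n=\tau w_n$. As $|\xi_j|\le M$ and
\[
\sum_ip_i|i|=\frac{2(1-\theta)}{\theta(2-\theta)}\le\frac1\theta,
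\]
we get $|\bar y_n-\gamma(t_n)|\le M\tau/\theta$. For $0\le n<N$, we also have $|y_j-\gamma(t_n)|\le M\tau|j-n|$. Therefore
\[
\sum_jp_{j-n}|x-y_j|\le|x-\bar y_n|+2M\tau/\theta,
\]
which gives the bound on $\rho_n(x)$. \pfbox

\section{Proofs for Section \ref{sec:control}}\label{app:control}

\noindent\textbf{Proof of Lemma \ref{lem:beta}:}
Let $z:=\tilde u-u$ and $u':=u+z/2\in\inte\uu$. By (B4) and the inequality $r^2/(1+r)\ge r-1$,
\[
\ip{\nabla\psi(u')-\nabla\psi(u)}{z/2}\ge\|z\|_u/2-1.
\]
Since $z/2=\tilde u-u'$, (B5) gives $\ip{\nabla\psi(u')}{z/2}\le\nu$. This proves \eqref{E:beta} with $\beta=2\nu+2$.

For the unit ball, put $q:=1-|u|^2$ and $s:=-\ip{\nabla\psi(u)}{z}=-2\ip{u}{z}/q$. The condition $|u+z|\le1$ reads $|z|^2\le q(1+s)$. Thus $s\ge-1$, and
\[
\|z\|_u^2=2|z|^2/q+s^2\le2+2s+s^2\le(2+s)^2.
\]
Hence $\|z\|_u-s\le2$. \pfbox

\noindent\textbf{Proof of Lemma \ref{lem:learn}:}
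The mean of $v_x(\ub(t))$ over the cycle is $v_x(u_n)$. For $x\in\{x_n,x_{n+1}\}$, the mean of $L|\xb(t)-x|$ is at most $LM\tau/2$. This proves \eqref{E:mean}.

For $|\zeta|\le1$, both inputs $u_n\pm S_n\zeta$ lie in $\uu$, and
\[
2G(x)S_n\zeta=v_x(u_n+S_n\zeta)-v_x(u_n-S_n\zeta).
\]
Hence (A1) implies
\begin{equation}\label{E:GS}
\|G(x)S_n\|\le M,\quad\|(G(x)-G(x'))S_n\|\le L|x-x'|.
\end{equation}

Put $z_i:=x_{n,2i-1}$ for $1\le i\le m$, and $z_{m+1}:=x_{n+1}$. The difference quotients over the two sampling intervals adjacent to $z_i$ are within $LMh/2$ of $v_{z_i}(u_n\pm S_n\eb_i)$. Thus
\[
|Q_n\eb_i-G(z_i)S_n\eb_i|\le LMh/2.
\]
The matrix with these errors as columns has norm at most $\sqrt m\,LMh/2\le\eta/4$. Next, for $\zeta\in\R^m$, summation by parts gives
\begin{multline*}
\sum_{i=1}^m\zeta_i\big(G(z_i)-G(z_{m+1})\big)S_n\eb_i\\
=\sum_{k=1}^m\big(G(z_k)-G(z_{k+1})\big)S_n\sum_{i\le k}\zeta_i\eb_i .
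\end{multline*}
By \eqref{E:GS}, this vector has norm at most $L|\zeta|\sum_k|z_k-z_{k+1}|\le\eta|\zeta|$. Consequently $\|Q_n-G(x_{n+1})S_n\|\le5\eta/4$. Since $|S_n^{-1}(u-u_n)|=\|u-u_n\|_{u_n}$, this and \eqref{E:mean} give \eqref{E:modelerr}. \pfbox

\noindent\textbf{Proof of Proposition \ref{prop:velocity}:}
Put $\ell_n(u):=D_n(x_n,u)/\mu_n$, $\kappa:=1/250$, and $\varepsilon:=1/100$. By \eqref{E:param},
\[
\theta\beta=0.02,\quad \eta/\mu_n\le\kappa,\quad(1-\theta)\mu_n\le\mu_{n+1}\le\mu_n .
\]
For $u\in\uu$, Lemma~\ref{lem:learn} gives
\begin{equation}\label{E:losserr}
|\hat\ell_{n+1}(u)-\ell_{n+1}(u)|\le\kappa\big(\tfrac12+\tfrac54\|u-u_n\|_{u_n}\big).
\end{equation}
Each $D_n(\cdot,u)$ is $2L$-Lipschitz, and $|x_{n+1}-x_n|\le M\tau$. Lemma~\ref{lem:smooth}(ii) therefore yields, for $u\in\uu$,
\begin{equation}\label{E:transport}
\begin{split}
\ell_{n+1}((1-\theta)u+\theta u^+)&\le\ell_n(u)+2\kappa,\\
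\ell_n((1-\theta)u+\theta u^-)&\le\ell_{n+1}(u)+2\kappa.
\end{split}
\end{equation}

We prove by induction that, for all $u\in\uu$,
\begin{equation}\label{E:inv}
\begin{split}
\ell_n(u_n)-\ell_n(u)\le{}&\ip{\nabla\psi(u_n)}{u-u_n}\\
&+\varepsilon\big(1+\|u-u_n\|_{u_n}\big).
\end{split}
\end{equation}
Both assertions of the proposition are obtained along the way. For $n=0$, we have $\nabla\psi(u_0)=0$, and \eqref{E:GS} gives
\[
\ell_0(u_0)-\ell_0(u)\le\frac{M}{\mu_0}\|u-u_0\|_{u_0}\le\varepsilon\|u-u_0\|_{u_0}.
\]
Now suppose that \eqref{E:inv} holds for some $n<N$, and write $g:=\nabla\psi(u_n)$.

\emph{Step 1: the velocity error.}
Let
\[
\bar u:=\sum_jp_{j-n}u_j^*,\quad A:=\sum_jp_{j-n}\|u_j^*-u_n\|_{u_n}.
\]
Then $\|\bar u-u_n\|_{u_n}\le A$, and $\ell_n(\bar u)=0$ by Lemma~\ref{lem:smooth}(i). Averaging \eqref{E:beta} over the inputs $u_j^*$ gives $\ip{g}{\bar u-u_n}\le\beta-A$. Substituting $u=\bar u$ in \eqref{E:inv}, we obtain
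\[
\ell_n(u_n)+(1-\varepsilon)A\le\beta+\varepsilon .
\]
Both terms on the left are nonnegative, and $\beta\ge2$. Thus $\ell_n(u_n)\le1.01\beta$, which is \eqref{E:velocity}. Also $A\le1.02\beta$, so the bound on $\pi^\pm$ gives
\begin{equation}\label{E:small}
\theta\|u^\pm-u_n\|_{u_n}\le2.02\,\theta A\le0.05 .
\end{equation}

\emph{Step 2: the length of the update.}
Let $\Delta:=u_{n+1}-u_n$ and $r:=\|\Delta\|_{u_n}$, and define
\[
u':=(1-\theta)u_n+\theta u^+,\quad u'':=(1-\theta)u_{n+1}+\theta u^-.
\]
Both points lie in $\inte\uu$. By \eqref{E:small}, $\|u'-u_n\|_{u_n}\le0.05$ and $\|u''-u_n\|_{u_n}\le r+0.05$. We apply, in order, the minimality of $u_{n+1}$, \eqref{E:losserr}, \eqref{E:transport}, and \eqref{E:inv}:
\begin{align}
&\psi(u_{n+1})-\psi(u')\notag\\
&\ \le\hat\ell_{n+1}(u')-\hat\ell_{n+1}(u_{n+1})\notag\\
&\ \le\ell_{n+1}(u')-\ell_{n+1}(u_{n+1})+\kappa\big(1+\tfrac54(r+0.05)\big)\notag\\
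&\ \le\ell_n(u_n)-\ell_n(u'')+\kappa\big(5+\tfrac54(r+0.05)\big)\notag\\
&\ \le\ip{g}{u''-u_n}+0.031+0.015\,r.\label{E:chain}
\end{align}

By \eqref{E:beta}, $\ip{g}{u-u_n}\le\beta$ for all $u\in\uu$. If $r>0$, this applies to $u=u_n-\Delta/r$ by (B1). In every case, then, $-\ip{g}{\Delta}\le\beta r$. It follows that
\begin{align*}
\ip{g}{u''-u_n}&=(1-\theta)\ip{g}{\Delta}+\theta\ip{g}{u^--u_n}\\
&\le\ip{g}{\Delta}+0.02\,r+0.02 .
\end{align*}
The upper bound in (B3) gives
\[
\psi(u')-\psi(u_n)\le\theta\ip{g}{u^+-u_n}+0.05^2\le0.0225 .
\]
Combining these estimates with \eqref{E:chain} and the lower bound in (B3), we find
\begin{align*}
r-\ln(1+r)&\le\psi(u_{n+1})-\psi(u_n)-\ip{g}{\Delta}\\
&\le0.074+0.035\,r .
\end{align*}
At $r=1/2$, the function $r-\ln(1+r)$ exceeds $0.094$, whereas the last expression equals $0.0915$. For $r\ge1/2$, the derivative of $r-\ln(1+r)$ is at least $1/3$. Hence $r<1/2$.

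\emph{Step 3: closing the induction.}
By \eqref{E:update}, $-\nabla\psi(u_{n+1})$ is a subgradient of $\hat\ell_{n+1}$ at $u_{n+1}$. Thus, for $u\in\uu$,
\[
\hat\ell_{n+1}(u_{n+1})-\hat\ell_{n+1}(u)\le\ip{\nabla\psi(u_{n+1})}{u-u_{n+1}}.
\]
By (B2), $\|u-u_n\|_{u_n}\le r+2\|u-u_{n+1}\|_{u_{n+1}}$. In view of \eqref{E:losserr}, replacing $\hat\ell_{n+1}$ by $\ell_{n+1}$ changes the left side by at most
\begin{multline*}
\kappa\big(1+\tfrac52r+\tfrac52\|u-u_{n+1}\|_{u_{n+1}}\big)\\
\le\varepsilon\big(1+\|u-u_{n+1}\|_{u_{n+1}}\big).
\end{multline*}
This is \eqref{E:inv} for $n+1$. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
The inputs are admissible by (B1). Suppose first that $\xx=\R^d$. The tracking error is $2M$-Lipschitz in time, which settles the case $T<\tau$. Let $N\ge1$, and put $E_n:=|x_n-\bar y_n|$. For $n<N$, we combine \eqref{E:mean}, \eqref{E:velocity}, Lemma~\ref{lem:smooth}(iii), and \eqref{E:param}:
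\begin{align*}
E_{n+1}&\le E_n+\tau\big(\eta/2+\rho_n(x_n)+1.01\beta\mu_n\big)\\
&\le(1+L\tau)E_n+\tau(\delta+353\beta\eta)\\
&\quad+101\beta M\tau(1-\theta)^n .
\end{align*}
Here we used $1+100\beta+252.5\beta\le353\beta$. Since $\sum_{n\ge0}(1-\theta)^n=50\beta$, iteration gives, for $n\le N$,
\[
E_n\le e^{Lt_n}(E_0+5050\beta^2M\tau)+(\delta+353\beta\eta)\frac{e^{Lt_n}-1}{L}.
\]
Lemma~\ref{lem:smooth}(iii) also gives $E_0\le|x_0-\gamma(0)|+50\beta M\tau$. For $t\in[0,T]$ and $n=\lfloor t/\tau\rfloor$, it gives
\[
|\xb(t)-\gamma(t)|\le E_n+(50\beta+2)M\tau .
\]
Recall that $\eta/L=M\tau$, $\tau=2mh$, and $\beta\ge2$. The terms proportional to $M\tau$ sum to at most
\[
(5050\beta^2+454\beta)M\tau e^{Lt}\le11000\beta^2Mmh\,e^{Lt}.
\]
This proves the bound $R(t)$.

For general $\xx$, let $\Pi$ be the Euclidean projection onto $\xx$, which is $1$-Lipschitz. The system $(f\circ\Pi,G\circ\Pi)$ satisfies (A1) and (A2) on $\R^d$. Its closed-loop trajectory obeys the bound $R(t)$ and hence stays in $\xx$, where the two systems agree. By uniqueness of solutions on successive sampling intervals, it is also the closed-loop trajectory of \eqref{E:sys}. \pfbox

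\noindent\textbf{Proof of Corollary \ref{cor:grs}:}
Take $\xx=\ball^d(0;2b/c)$. On this set, $|v_x(u)|\le|a|+\|G(0)\|+c|x|\le M$, so (A1) holds with $L=c$. Proposition~\ref{prop:proxy} gives (A2) with $\delta=0$. Since $|\gamma(t)|\le b/c$ and $R(t)\le b/c$, Theorem~\ref{thm:main} applies. \pfbox

\noindent\textbf{Proof of Corollary \ref{cor:free}:}
Write $E(t):=|\xb(t)-\gamma(t)|$. The controller works in phases $k=1,2,\dots$, starting at times $s_k$, with $s_1=0$. In phase $k$ it runs Algorithm~\ref{alg} afresh on the remaining part of $\gamma$, with $L=M=k$ and $\delta=0$. The algorithm is well defined whether or not these guesses are valid. The next phase starts at the first multiple of $\tau$ after $s_k$ at which
\[
E(t)>e^{kT}\big(E(s_k)+Kkmh\big).
\]

Let $\xx$ be a closed ball containing all points within distance $1$ of $\gamma$, and let $\Pi$ be the projection onto it. For some integer $k^*\ge1$, the system $(f\circ\Pi,G\circ\Pi)$ satisfies (A1) and (A2) on $\R^d$ with $L=M=k^*$ and $\delta=0$. Apply the controller to this system. By Theorem~\ref{thm:main}, phase $k^*$, if it begins, lasts until time $T$. Since $E$ is $2k^*$-Lipschitz, throughout each phase $k\le k^*$, including its endpoint,
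\[
E(t)\le e^{kT}\big(E(s_k)+Kkmh\big)+4k^*mh .
\]
As $E(0)=0$, induction on $k$ gives $E(t)\le Ch$ on $[0,T]$, with $C$ independent of $h$. For $h\le h_0:=1/C$, the trajectory stays in $\xx$ and is therefore the closed-loop trajectory of \eqref{E:sys}. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
It suffices to treat $d=2$, since further coordinates can be held at zero. We draw the system at random and bound the average error.

\emph{Step 1: the systems.}
Put $V:=M/2$, $k:=\lceil m/2\rceil$, $s:=kh$, $T_0:=\min\{T,1/L\}$, and $J:=\lfloor T_0/s\rfloor$. The hypotheses give $s\le mh\le T_0$, so $T_0/2\le Js\le T_0$. Let $\omega_1,\dots,\omega_J$ be independent and uniformly distributed on the unit sphere of $\R^m$.

Writing $x=(q,z)$, consider $\dot q=V$ and $\dot z=F(q,z,u)$, with $F$ defined as follows. For $q\le0$, let $F:=0$. For $(j-1)Vs\le q\le jVs$ with $1\le j\le J$, let
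\[
F:=\tfrac L2\dist(q,Vs\Z)\,\big(1-\ip{\omega_j}{u}\big).
\]
For $q\ge JVs$, let
\[
F:=\min\{Lz_+,\ L(q-JVs),\ V\}.
\]
For $u\in\uu$, the function $F$ is $L$-Lipschitz in $x$ on each of these strips and vanishes on their common boundaries. Hence it is globally $L$-Lipschitz. It is affine in $u$, and $0\le F\le V$. Thus (A1) holds, $f(0)=(V,0)$, and $G(0)=0$. The path $\gamma$ is feasible: apply $\omega_j$ during the $j$-th time block $[(j-1)s,js)$, and any input afterwards.

\emph{Step 2: the loss in one block.}
Let $u^1,\dots,u^k$ be the inputs applied in block $j$. During its $i$-th sampling interval, $z$ increases by $\alpha_i(1-\ip{\omega_j}{u^i})$, where the $\alpha_i>0$ are deterministic and $\sum_i\alpha_i=LVs^2/8$.

Condition on the seed and on $\omega_1,\dots,\omega_{j-1}$. Then $u^i$ is a function of the numbers $\ip{\omega_j}{u^l}$, $l<i$. By the Gram--Schmidt process, we can choose orthonormal vectors $o_1,\dots,o_k$ with $u^i\in\operatorname{span}\{o_1,\dots,o_i\}$, adding a new direction by a fixed rule whenever $u^i$ supplies none. With $\chi_l:=\ip{\omega_j}{o_l}$, both $u^i$ and $o_i$ are functions of $\chi_1,\dots,\chi_{i-1}$.

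By induction and rotational invariance, given $\chi_1,\dots,\chi_{i-1}$, the vector $\omega_j-\sum_{l<i}\chi_lo_l$ is uniform on a centered sphere in the orthogonal complement of $o_1,\dots,o_{i-1}$. So $\chi_i$ has conditional mean zero and conditional second moment $(1-\sum_{l<i}\chi_l^2)/(m-i+1)$. A second induction gives $\E\chi_i^2=1/m$. Since $k-1<m/2$,
\[
\E\ip{\omega_j}{u^i}=\E\sum_{l<i}\chi_l\ip{o_l}{u^i}\le\sqrt{\frac{i-1}{m}}<\frac34 .
\]
Summing over intervals and blocks, we find that $X:=z(Js)$ satisfies
\begin{equation}\label{E:X}
\E X\ge\frac{JLVs^2}{32}\ge\frac{LT_0Vs}{64}\ge\frac{LT_0\,Mmh}{256}.
\end{equation}
Moreover, $0\le X\le JLVs^2/4\le Vmh$ always.

\emph{Step 3: amplification.}
We claim that $z(T)\ge Xe^{LT-2}$. If $LT\le2$, this holds because $z$ is nondecreasing. Otherwise, on $[2/L,T]$ we have $L(q-JVs)\ge V$, so $\dot z=\min\{Lz,V\}$. The function $Xe^{Lt-2}$ solves the same equation there, since it is at most $Vmh\,e^{LT}\le V/L$. As $z(2/L)\ge X$, the comparison principle proves the claim.

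Now $|\xb(T)-\gamma(T)|=z(T)$, $LT_0=\min\{1,LT\}$, and $256e^2<2000$. By \eqref{E:X}, the stated bound holds on average over $\omega_1,\dots,\omega_J$. It therefore holds for some fixed choice of these vectors. \pfbox

\end{document}
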